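# HOW FAST IS THE ADAPTIVE PARALLEL PROJECTION METHOD ON AFFINE SETS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crombez's adaptive parallel projection method remembers one half-space from the preceding step. We determine what this memory is worth when the sets are affine, all of them are used at every step, and the weights converge to positive weights with condition number at most $\kappa$, where $\kappa\ge2$. The worst-case rate is exactly $(\kappa-1)/(\kappa+2)$, against $(\kappa-1)/(\kappa+1)$ without memory. With the last $s$ half-spaces it is $(\kappa-1)/(\kappa+s)$, provided $\kappa\ge\binom{s+2}{3}-s$. The gain then saturates: the worst-case number of steps per digit is of order $\kappa/s+\kappa^{2/3}$, uniformly in $s$. When hyperplanes replace the half-spaces, we find the limit of the rate as $s\to\infty$. The extremal examples vary their weights during finitely many initial steps. With one polyhedral cone among the sets, order $\kappa$ steps per digit may be needed for every $s$.

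*Key words and phrases.* Convex feasibility problem, parallel projection method, limited memory, rate of convergence.

## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex sets in a real Hilbert space $H$, with projections $P_1,\dots,P_m$ and nonempty intersection $C^*$. Parallel projection methods approach $C^*$ by combining the projections of the current point; see [3] for a survey. Given $x_k$ and positive weights $\mu_k(j)$ with sum one, put

$$g_k=\sum_j\mu_k(j)(x_k-P_jx_k),\qquad f_k=\sum_j\mu_k(j)\|x_k-P_jx_k\|^2,$$

$$Q_k=\{z:\langle g_k,x_k-z\rangle\ge f_k\},\qquad S_k=\{z:\langle g_k,x_k-z\rangle=f_k\}. \tag{1}$$

For $x_k\notin C^*$, the set $Q_k$ is a half-space containing $C^*$, with boundary $S_k$. Pierra's extrapolated method [14] projects $x_k$ onto $Q_k$.

Crombez [7] tests whether this projection lies in $Q_{k-1}$. If it does not, he projects $x_k$ onto $S_{k-1}\cap S_k$ instead. He proves weak convergence and suggests that the adaptation may increase the speed, but gives no rate. We ask how much it gains, and how much more can be gained by remembering more half-spaces.

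Fix $s\ge1$. Omitting sets with negative index, consider the methods

- **(Q$_s$)** $x_{k+1}$ is the projection of $x_k$ onto $Q_{k-s+1}\cap\dots\cap Q_k$;
- **(S$_s$)** $x_{k+1}$ is the projection of $x_k$ onto $S_{k-s+1}\cap\dots\cap S_k$.

We use (S$_s$) only for affine sets, for which $C^*\subset S_k$. Method (Q$_1$) is Pierra's, and (Q$_2$) is Crombez's with all sets used at each step. Indeed, since $x_k\in S_{k-1}$, his test fails exactly when $\langle g_{k-1},g_k\rangle<0$, and in that case his $x_k-x_{k+1}$ is a positive combination of $g_{k-1}$ and $g_k$.

As in [7], the weights may vary. We call a run *$\kappa$-conditioned* if $\mu_k(j)\to\mu(j)>0$ for each $j$ and, for some $a>0$,

$$a\,d(x,C^*)^2\le\sum_j\mu(j)\,d(x,C_j)^2\le\kappa a\,d(x,C^*)^2\qquad(x\in H). \tag{2}$$

For affine sets in finite dimension, (2) always holds for some $\kappa$. The *rate* of a run is $\limsup_n d(x_n,C^*)^{1/n}$. Let $\rho_s(\kappa)$ be the supremum of the rates of all $\kappa$-conditioned runs of (Q$_s$) on closed affine sets, over all spaces $H$. Define $\sigma_s(\kappa)$ likewise for (S$_s$).

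**Theorem 1.** *Let $s\ge1$ and $\kappa\ge2$.*

*(i) We have $\rho_s(\kappa)\ge(\kappa-1)/(\kappa+s)$, with equality if $\kappa\ge\binom{s+2}{3}-s$. In particular, Crombez's method has*

$$\rho_2(\kappa)=\frac{\kappa-1}{\kappa+2}.$$

*(ii) Without further restriction on $s$ and $\kappa$,*

$$\frac12\min\Big\{\frac{s+1}{\kappa},\ \kappa^{-2/3}\Big\}\le1-\rho_s(\kappa)\le10\min\Big\{\frac{s+1}{\kappa},\ \kappa^{-2/3}\Big\}.$$

*Both statements also hold for $\sigma_s(\kappa)$.*

For large $\kappa$, Crombez's adaptation thus saves one third of Pierra's steps in the worst case. The speed grows in proportion to $s+1$ until $s$ is of order $\kappa^{1/3}$, and by only a bounded factor after that. For hyperplanes we can identify the limit.

**Theorem 2.** *Let $\kappa>1$, and let $\theta\in(0,\pi/2)$ solve $\tan\theta-\theta=\pi/(\kappa-1)$. For every $s\ge1$,*

$$\cos\theta\le\sigma_s(\kappa)\le\frac{\cos\theta}{\cos\frac{\pi}{s+2}}.$$

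Hence $\sigma_s(\kappa)\to\cos\theta$ as $s\to\infty$, and $1-\cos\theta\sim\frac12(3\pi/\kappa)^{2/3}$ as $\kappa\to\infty$. The acceleration depends on the sets being affine.

**Theorem 3.** *For all $s\ge1$ and $\kappa>1$ there is a $\kappa$-conditioned run of (Q$_s$) in $\mathbb R^{s+1}$, on finitely many hyperplanes and one polyhedral cone, with rate at least $\big(\frac{\kappa-1}{\kappa+1}\big)^2$.*

Our upper estimates of the rate apply in particular to constant weights. The examples showing sharpness have weights that are constant from some step onward. For weights constant from the very first step we do not determine the exact rate, but Section 5 gives its order when $s+1\le\kappa^{1/3}$.

The case $s=1$ of Theorem 1(i) is the classical Kantorovich bound; see Bello-Cruz [4] for a sharp treatment for two subspaces, and [2] for linear rates of general extrapolated methods. Projections onto several stored half-spaces or hyperplanes are also used in [8], [13] and [15].

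The closest quantitative work we know is that of Kuruzov, Dorofeev and Gasnikov [10]. They minimize smooth strongly convex functions over a window of $s$ gradients *and $s$ steps*. They show that order $\kappa/s$ steps per digit can be necessary when $\kappa\ge Cs^2$, and that a window of order $\sqrt\kappa$ gives full acceleration. Their upper bound uses the stored steps, which (Q$_s$) and (S$_s$) do not have. We have not found the exact rates for $s\ge2$, or the saturation at $\kappa^{2/3}$, in earlier work.

Our upper estimates use classical positive kernels in a frequency-domain argument, akin to those in [12]. Our examples extend the two-step zigzag of steepest descent [1]. Cyclic trajectories attached to an initial segment also occur in [10], and trigonometric moments and periodic runs are used for Anderson acceleration in [11].

Section 2 proves the upper estimates. Section 3 constructs cycles and leads the iteration into them. Section 4 chooses the cycles that complete Theorems 1 and 2. Section 5 proves Theorem 3 and discusses constant weights.

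## 2. The associated operator and the upper estimates

Consider a $\kappa$-conditioned run on affine sets. Translate so that $P_{C^*}x_0=0$. Then the $C_j$ are linear subspaces, and $x_0$ lies in $E=(C^*)^\perp$. Each $g_k$ lies in $E$, and each step is a linear combination of the $g_i$. Thus $x_k\in E$ and $d(x_k,C^*)=\|x_k\|$.

On $E$ define

$$A_k=a^{-1}\sum_j\mu_k(j)(I-P_j),\qquad A=a^{-1}\sum_j\mu(j)(I-P_j).$$

By (2), $I\le A\le\kappa I$, and $\eta_k=\|A_k-A\|\to0$. Since $f_k=\langle g_k,x_k\rangle$, we have $Q_k=\{z:\langle A_kx_k,z\rangle\le0\}$.

If some iterate vanishes, so do all later ones. As long as they do not vanish, put $u_k=x_k/\|x_k\|$. Both methods project onto closed convex cones, so $x_k-x_{k+1}\perp x_{k+1}$. This gives

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\langle u_k,u_{k+1}\rangle. \tag{3}$$

The set made at $x_k$ contains the next $s$ iterates. Therefore

$$\langle A_ku_k,u_{k+j}\rangle\le0\qquad(1\le j\le s), \tag{4}$$

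with equality for (S$_s$). We write $t_+=\max\{t,0\}$.

**Proposition 1.** *Let $r>0$, and suppose that $T(\omega)=\sum_{j=0}^st_j\cos j\omega$ satisfies*

$$T(\omega)\ge(\cos\omega-r)_+\quad\text{for all }\omega,\qquad(\kappa-1)t_0\le r. \tag{5}$$

*Then $\sigma_s(\kappa)\le r$. If also $t_1,\dots,t_s\ge0$, then $\rho_s(\kappa)\le r$. In each case, runs with constant weights satisfy $d(x_n,C^*)\le3r^nd(x_0,C^*)$ for all $n$.*

*Proof.* Let $n\ge1$ and $x_n\ne0$. In the complexification of $E$ put $y=y(\omega)=\sum_{k=0}^ne^{ik\omega}u_k$. We claim that

$$\kappa(\cos\omega-r)\|y\|^2\le\big(\cos\omega-r+(\kappa-1)T(\omega)\big)\langle Ay,y\rangle. \tag{6}$$

For $\cos\omega\ge r$, use $\|y\|^2\le\langle Ay,y\rangle$ and $T\ge\cos\omega-r$. For $\cos\omega<r$, use $\langle Ay,y\rangle\le\kappa\|y\|^2$ and $T\ge0$.

For $B=I$ or $B=A$, and $j\ge0$,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\cos(j\omega)\langle By,y\rangle\,d\omega=\sum_{k=0}^{n-j}\langle Bu_k,u_{k+j}\rangle.$$

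Now average (6) over $\omega$. The cosine polynomial on its right side has a nonpositive constant term. By (4), for $1\le j\le s$ we have $|\langle Au_k,u_{k+j}\rangle|\le\eta_k$ for (S$_s$). For (Q$_s$) we have $\langle Au_k,u_{k+j}\rangle\le\eta_k$, and the corresponding coefficients are nonnegative. In both cases (3) yields

$$\sum_{k=0}^{n-1}\frac{\|x_{k+1}\|}{\|x_k\|}\le(n+1)r+c\sum_{k=0}^{n-1}\eta_k,$$

where $c$ depends only on $T$ and $\kappa$. By the inequality of the arithmetic and geometric means,

$$\Big(\frac{\|x_n\|}{\|x_0\|}\Big)^{1/n}\le\Big(1+\frac1n\Big)r+\frac cn\sum_{k=0}^{n-1}\eta_k.$$

The right side tends to $r$. For constant weights $\eta_k=0$, and $(1+1/n)^n<3$. □

We make two choices of $T$. From now on $N=s+1$.

*The Fejér kernel.* The polynomial

$$F(\omega)=N^{-2}\Big|\sum_{j=0}^se^{ij\omega}\Big|^2=N^{-2}\sum_{j,l=0}^s\cos\big((j-l)\omega\big)$$

is nonnegative, has nonnegative coefficients, and has constant term $1/N$. Since $1-\cos p\omega\le p^2(1-\cos\omega)$ for integers $p$,

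$$F(\omega)\ge1-\frac{N^2-1}{6}(1-\cos\omega).$$

Take $r=(\kappa-1)/(\kappa+s)$ and $T=(1-r)F$. Then $(\kappa-1)t_0=r$. Moreover, $T\ge\cos\omega-r$ provided

$$(1-r)\frac{N^2-1}{6}=\frac1{\kappa+s}\binom{s+2}{3}\le1.$$

This proves the upper estimate in Theorem 1(i).

For arbitrary $s$ and $\kappa\ge2$, let $M=\min\{N,\lfloor(6\kappa)^{1/3}\rfloor\}$. Then $2\le M\le\kappa+1$ and $\binom{M+1}{3}\le\kappa$. The Fejér kernel of degree $M-1\le s$ may therefore be used in Proposition 1. It gives

$$1-\rho_s(\kappa)\ge\frac{M}{\kappa-1+M}\ge\frac M{2\kappa},$$

and the same for $\sigma_s$. Since $\lfloor(6\kappa)^{1/3}\rfloor\ge\frac23(6\kappa)^{1/3}\ge\kappa^{1/3}$, the left inequality of Theorem 1(ii) follows.

*The Fejér–Korovkin kernel.* Put $\gamma=\cos\frac\pi{s+2}$, $b_j=\sin\frac{(j+1)\pi}{s+2}$ and

$$G(\xi)=\Big|\sum_{j=0}^sb_je^{ij\xi}\Big|^2\Big/\sum_{j=0}^sb_j^2.$$

This is an even nonnegative polynomial with mean one. Because $b_{j-1}+b_{j+1}=2\gamma b_j$ and $b_{-1}=b_{s+1}=0$, the mean of $G(\xi)\cos\xi$ is $\gamma$. The equation defining $\theta$ is equivalent to

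$$\frac{\kappa-1}{2\pi}\int_{-\pi}^{\pi}(\cos\omega-\cos\theta)_+\,d\omega=\cos\theta. \tag{7}$$

Take $r=\gamma^{-1}\cos\theta$ and

$$T(\omega)=\frac1{2\pi\gamma}\int_{-\pi}^{\pi}G(\xi)\big(\cos(\omega-\xi)-\cos\theta\big)_+\,d\xi.$$

This is a nonnegative cosine polynomial of degree at most $s$. Dropping the positive part gives $T\ge\cos\omega-r$, and (7) gives $(\kappa-1)t_0=r$. The upper estimate of Theorem 2 follows.

## 3. Construction of slowly converging sequences

We now work in $\mathbb R^N$. We first prescribe normal vectors $h_0,h_1,\dots$ and carry out (Q$_s$) or (S$_s$) with

$$Q_k=\{z:\langle h_k,z\rangle\le0\},\qquad S_k=h_k^\perp.$$

If $\langle h_k,x_k\rangle>0$ for all $k$, we call the result a *formal run*.

Its steps can be recognized as follows. Suppose that $y$ is orthogonal to all the normals in use at step $k$. If $x_k-y$ is a linear combination of them, then $y=x_{k+1}$ for (S$_s$). If the coefficients are nonnegative, then $y=x_{k+1}$ for (Q$_s$) too.

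The next lemma supplies sets and weights for a formal run. The case $\beta>0$ is needed only for Theorem 3.

**Lemma 1.** *Let $A$ be symmetric positive definite, let $C_0$ be a closed convex cone with projection $P_0$, and let $\beta\ge0$. Suppose that in a formal run $h_k$ is a positive multiple of $Ax_k+\beta(x_k-P_0x_k)$ for all $k\ge K$.*

*Then $(x_k)$ is a run of the same method on finitely many hyperplanes, together with $C_0$ if $\beta>0$. For this run $C^*=\{0\}$, the weights are constant for $k\ge K$, and $\sum_j\mu(j)d(x,C_j)^2$ is a fixed positive multiple of $\langle Ax,x\rangle+\beta d(x,C_0)^2$.*

*Proof.* For $k<K$ choose $\beta_k$, zero if $\beta=0$ and small and positive otherwise, so that $h_k'=h_k-\beta_k(x_k-P_0x_k)$ satisfies $\langle h'_k,x_k\rangle>0$. The matrix

$$B_k=\frac{h'_k(h'_k)^T}{\langle h'_k,x_k\rangle}+I-\frac{x_kx_k^T}{\|x_k\|^2}$$

is positive definite and maps $x_k$ to $h_k'$. Put $B_K=A$ and $\beta_K=\beta$.

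Choose an orthonormal eigenbasis of each of $B_0,\dots,B_K$, and list all these vectors, with repetitions, as $a_1,\dots,a_m$. Then $\sum_ja_ja_j^T=(K+1)I$. For small $\alpha>0$, each $B_k-\alpha(K+1)I$ is a nonnegative combination of the $a_ja_j^T$. Hence

$$B_k=\sum_j\nu_k(j)a_ja_j^T\quad\text{with all }\nu_k(j)>0.$$

Let $C_j=a_j^\perp$, so that $I-P_j=a_ja_j^T$. At step $k\le K$ use weights proportional to $\nu_k(j)$ for $C_j$ and to $\beta_k$ for $C_0$. Afterwards keep the weights of step $K$.

At the point $x_k$, the vector $g_k$ is then a positive multiple of $h_k$. Since all the sets are cones, $f_k=\langle g_k,x_k\rangle$. By induction, (1) reproduces the formal run. □

Let $\varepsilon=\pm1$. Extend the standard basis $e_0,\dots,e_s$ to all integer indices by $e_{k+N}=\varepsilon e_k$, and let $U$ be the orthogonal matrix with $Ue_k=e_{k+1}$. For a real symmetric positive definite matrix $\Gamma$ commuting with $U$, put

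$$\psi(t)=\langle\Gamma e_0,e_t\rangle,\qquad w_k=\Gamma^{1/2}e_k,\qquad v_k=\Gamma^{-1/2}e_k.$$

Then $\psi$ is even, $\langle w_i,w_j\rangle=\psi(i-j)$, and $\langle w_i,v_j\rangle=\delta_{ij}$ for $|i-j|\le s$.

We call $\Gamma$ a *cycle* if its *ratio* $r=\psi(1)/\psi(0)$ is positive. Expansion in the basis $v_{k+1},v_k,\dots,v_{k-s+1}$ gives

$$w_k-rw_{k+1}=\sum_{i=0}^{s-1}\lambda_iv_{k-i},\qquad\lambda_i=\psi(i)-r\psi(i+1), \tag{8}$$

since the coefficient of $v_{k+1}$ is $\psi(1)-r\psi(0)=0$. A cycle is *positive* if all $\lambda_i>0$. It is *obtuse* if $\langle v_i,v_j\rangle\le0$ for $0\le i<j\le s-1$.

We use the following standard fact [5, Chapter 6]. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. If the matrix is irreducible, the inverse is entrywise positive.

**Lemma 2.** *(a) If a cycle has ratio $r$ and condition number at most $\kappa$, then $\sigma_s(\kappa)\ge r$.*

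*(b) Let $\Gamma_t$, $0\le t\le1$, be a continuous path of positive cycles with the same $\varepsilon$. Suppose that $\Gamma_0$ is obtuse, and that $\Gamma_1$ has ratio $r$ and condition number at most $\kappa$. Then $\rho_s(\kappa)\ge r$.*

*Proof.* (a) Take $h_k=v_k$. For $0\le k<s$, let $d_k\in\operatorname{span}\{v_0,\dots,v_k\}$ be determined by $\langle d_k,v_j\rangle=\delta_{jk}$ for $0\le j\le k$. Put

$$x_k=rw_s+\sum_{i=k}^{s-1}d_i\qquad(0\le k\le s). \tag{9}$$

Then $x_k\perp v_0,\dots,v_{k-1}$ and $\langle x_k,v_k\rangle>0$. Since $x_k-x_{k+1}=d_k$, these points begin a formal run of (S$_s$). If the cycle is obtuse, each $d_k$ has nonnegative coefficients by the fact just quoted, so they also begin a formal run of (Q$_s$).

By (8), $d_{s-1}=w_{s-1}-rw_s$, and the run of (S$_s$) satisfies

$$x_k=r^{k-s+1}w_k\qquad(k\ge s-1). \tag{10}$$

For a positive obtuse cycle, (10) holds for (Q$_s$) as well. The norm of $w_k$ is independent of $k$, so the rate is $r$. As $\Gamma^{-1}w_k=v_k$, Lemma 1 applies with $A=\Gamma^{-1}$, $\beta=0$ and $K=s-1$.

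(b) We move slowly along the path. Write $v_k(t)$, $w_k(t)$, $r(t)$, $\lambda_i(t)$ for the data of $\Gamma_t$. For a large integer $R$ put

$$t_k=\min\{1,(k-s)_+/R\},\qquad h_k=v_k(t_k).$$

For $k\ge s$, define vectors $y_k$ and numbers $c_k,\lambda_{k,i}$ by

$$\langle y_k,h_{k-i}\rangle=\delta_{i0}\quad(0\le i\le s),\qquad y_k=c_ky_{k+1}+\sum_{i=0}^{s-1}\lambda_{k,i}h_{k-i}. \tag{11}$$

The linear systems for $y_k$, $y_{k+1}$ and $(c_k,\lambda_{k,i})$ depend only on $k$ modulo $2N$ and on $t_{k-s},\dots,t_{k+1}$. When these parameters all equal $t$, the systems are nonsingular, and (8) gives $c_k=r(t)>0$ and $\lambda_{k,i}=\lambda_i(t)>0$. The actual parameters differ by at most $N/R$. By continuity and compactness of $[0,1]$, we can therefore fix $R$ so large that all the systems are nonsingular and all $c_k,\lambda_{k,i}$ are positive.

Start with (9) for $\Gamma_0$, so that $x_s$ is a positive multiple of $y_s=w_s(0)$. Since $y_{k+1}\perp h_k,\dots,h_{k-s+1}$, (11) shows that step $k$ of (Q$_s$) takes $y_k$ to $c_ky_{k+1}$. We obtain a formal run in which $x_k$ is a positive multiple of $y_k$ for $k\ge s$.

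For $k\ge R+2s$ we have $y_k=w_k(1)$, $h_k=v_k(1)$ and $c_k=r$. Apply Lemma 1 with $A=\Gamma_1^{-1}$ and $\beta=0$. □

## 4. The lower estimates

The eigenvalues of $U$ are the $N$ numbers $e^{i\omega}$ with $e^{iN\omega}=\varepsilon$. They sum to zero, and every coordinate of a unit eigenvector has modulus $N^{-1/2}$. Assigning to these eigenvectors positive eigenvalues $\nu(\omega)=\nu(-\omega)$ defines a real positive definite matrix $\Gamma$ commuting with $U$, for which

$$\frac{\psi(1)}{\psi(0)}=\frac{\sum_\omega\nu(\omega)\cos\omega}{\sum_\omega\nu(\omega)}. \tag{12}$$

*Completion of the proof of Theorem 1(i).* Take $\varepsilon=1$ and

$$\Gamma=I+\frac{\kappa-1}{N}\mathbf 1\mathbf 1^T,\qquad \mathbf 1=(1,\dots,1)^T. \tag{13}$$

Its condition number is $\kappa$ and its ratio is $r=(\kappa-1)/(\kappa+s)$. We have $\lambda_0=(1-r^2)\psi(0)$ and $\lambda_i=(1-r)\psi(1)$ for $1\le i<s$, so the cycle is positive. It is obtuse because $\Gamma^{-1}=I-\frac{\kappa-1}{\kappa N}\mathbf 1\mathbf 1^T$. Lemma 2, with a constant path, gives $\rho_s(\kappa),\sigma_s(\kappa)\ge r$. □

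For Crombez's method this example lies in $\mathbb R^3$. By (10), only its first step needs different weights.

*Completion of the proof of Theorem 2.* Fix $1\le q\le s$ and take $\varepsilon=(-1)^{q+1}$. Let $\nu=\kappa$ at the $q$ frequencies $(2l-q-1)\pi/N$, $1\le l\le q$, and $\nu=1$ at the others. By (12) and Lemma 2(a),

$$\sigma_s(\kappa)\ge r_q:=\frac{(\kappa-1)D_q}{N+(\kappa-1)q},\qquad D_q=\frac{\sin(q\pi/N)}{\sin(\pi/N)}.$$

By (7) and averaging over $\varphi$, there is a $\varphi$ such that

$$\frac{\kappa-1}{N}\sum_{j=0}^{s}\big(\cos(\varphi+2\pi j/N)-\cos\theta\big)_+\ge\cos\theta.$$

The positive terms belong to some number $q$ of cyclically consecutive indices. Here $1\le q\le s$, since $\cos\theta>0$ and the $N$ cosines sum to zero. The sum of $q$ consecutive numbers $e^{i(\varphi+2\pi j/N)}$ has modulus $D_q$. Therefore $(\kappa-1)(D_q-q\cos\theta)\ge N\cos\theta$, which says $r_q\ge\cos\theta$. □

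These last cycles need not be positive, so half-spaces require another choice.

**Proposition 2.** *If $L\ge3$ is an integer, $N\ge2L$ and $\kappa\ge L^3+1$, then $\rho_s(\kappa)$ and $\sigma_s(\kappa)$ are at least $r=(L^2-1)/(L^2+2)$.*

*Proof.* On the integers let $\Lambda(t)=(L-|t|)_+$ and $\phi=\Lambda*\Lambda$. Let $\chi$ agree with $\phi$, except that $\chi(0)=\phi(0)+L$. Take $\varepsilon=-1$ and $\Gamma_1=\sum_t\chi(t)U^t$. Its eigenvalues are

$$L+\Big(\frac{\sin(L\omega/2)}{\sin(\omega/2)}\Big)^4\in[L,\,L+L^4),$$

because $\omega=0$ is not a frequency. So its condition number is strictly less than $\kappa$.

We have $\phi(0)=(2L^3+L)/3$, and the second difference of $\phi$ at $t$ is $\Lambda(t+L)-2\Lambda(t)+\Lambda(t-L)$. It follows that

$$\chi(0)=\tfrac23L(L^2+2),\qquad\chi(0)-\chi(1)=2L,\qquad\chi(1)-\chi(2)=3L-3\ge2L.$$

Thus $\chi(1)/\chi(0)=r$ and $\chi(2)/\chi(1)\le r$. A convolution of finite positive log-concave sequences is log-concave [9], so the successive ratios of $\phi$ are nonincreasing. Hence

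$$\chi(t+1)\le r\chi(t)\qquad(t\ge0). \tag{14}$$

Since $\chi$ vanishes for $|t|\ge N-1$, we have $\psi(t)=\chi(t)-\chi(N-t)$ for $0\le t\le s$. In particular $\Gamma_1$ has ratio $r$, and by (14)

$$\lambda_i=[\chi(i)-r\chi(i+1)]+[r\chi(N-i-1)-\chi(N-i)]\ge0.$$

We next find a starting point for the path. For $\tau>2\cos(\pi/N)$ let $\Gamma_0=(\tau I-U-U^{-1})^{-1}$. By (12), its ratio tends to $\cos(\pi/N)$ as $\tau\downarrow2\cos(\pi/N)$, and to $0$ as $\tau\to\infty$. Applied to $\Gamma_1$, (12) shows that $r<\cos(\pi/N)$. So we may fix $\tau$ such that $\Gamma_0$ has ratio $r$.

For $\Gamma_0$, the Gram matrix of $s$ consecutive vectors $v_k$ is tridiagonal, with $\tau$ on the diagonal and $-1$ beside it. Thus $\Gamma_0$ is obtuse. Taking inner products of (8) with $v_k,\dots,v_{k-s+1}$ shows that $(\lambda_i)$ is the first column of the inverse of this Gram matrix. Thus $\Gamma_0$ is also positive.

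All the cycles $\Gamma_t=(1-t)\Gamma_0+t\Gamma_1$ have ratio $r$. Their coefficients $\lambda_i$ are therefore affine in $t$, and positive for $t<1$. Stop the path at a $t<1$ for which the condition number is at most $\kappa$, and apply Lemma 2. □

*Completion of the proof of Theorem 1(ii).* Part (i) gives $1-\rho_s(\kappa)\le N/\kappa$. It remains to show that $1-\rho_s(\kappa)\le10\kappa^{-2/3}$, which is trivial for $\kappa<28$.

For $\kappa\ge28$ put $L=\lfloor(\kappa-1)^{1/3}\rfloor\ge3$. If $N<2L$, then $N/\kappa\le2\kappa^{-2/3}$. If $N\ge2L$, Proposition 2 gives

$$1-\rho_s(\kappa)\le\frac3{L^2+2}\le5\kappa^{-2/3},$$

because $\kappa^{2/3}\le(L+1)^2+1\le\frac53(L^2+2)$. The same argument applies to $\sigma_s$. □

## 5. Non-affine sets and constant weights

*Proof of Theorem 3.* For $0<r<1$ take $\varepsilon=1$ and $\Gamma=(1-r)I+r\mathbf 1\mathbf 1^T$. This is a multiple of a matrix of the form (13), so it is a positive obtuse cycle with ratio $r$. Thus (9) and (10) give a formal run of (Q$_s$) with $h_k=v_k$ and rate $r$.

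For distinct $j,k\in\{0,\dots,s\}$ we have $\|w_k\|=1$, $\langle w_j,w_k\rangle=r$, and

$$\|v_k\|^2=\frac{1+(s-1)r}{(1-r)(1+sr)},\qquad\langle v_j,v_k\rangle=-\frac{r\|v_k\|^2}{1+(s-1)r}.$$

The first expression tends to $1$ as $r\to0$ and to infinity as $r\to1$. Choose $r$ so that it equals $(\kappa+1)^2/(4\kappa)$. Since it is at most $1/(1-r)$, we get $r\ge\big(\frac{\kappa-1}{\kappa+1}\big)^2$.

Put

$$\tilde v_k=\frac{2\kappa}{\kappa+1}v_k,\qquad p_k=\tilde v_k-w_k,\qquad z_k=\kappa w_k-\tilde v_k.$$

Then $\|\tilde v_k\|^2=\kappa$, and

$$\langle p_k,z_k\rangle=0,\qquad\langle p_j,z_k\rangle=\frac{\kappa r}{1+(s-1)r}-\kappa r\le0\quad(j\ne k).$$

So $z_k$ belongs to the cone $C_0=\{x:\langle p_j,x\rangle\le0,\ 0\le j\le s\}$, and $p_k$ is an outer normal to $C_0$ at $z_k$. Since $(\kappa-1)w_k=z_k+p_k$, it follows that

$$w_k+(\kappa-1)(w_k-P_0w_k)=w_k+p_k=\tilde v_k.$$

As $P_0$ is positively homogeneous, Lemma 1 applies with $A=I$ and $\beta=\kappa-1$. Finally, $\|x\|^2+(\kappa-1)d(x,C_0)^2$ lies between $\|x\|^2$ and $\kappa\|x\|^2$, so (2) holds. □

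We return to affine sets, now with weights that never change.

**Proposition 3.** *If $\kappa>s+1$, both methods have a $\kappa$-conditioned run on hyperplanes with constant weights and rate at least $1-4s/\kappa$.*

*Proof.* Put $c=(\kappa-N)/(\kappa+N)$ and $\Gamma=(c^{|i-j|})_{i,j=0}^s$. The eigenvalues of this Toeplitz matrix are at least the minimum of its symbol, which is $(1-c)/(1+c)=N/\kappa$. They are at most its trace $N$. So its condition number is at most $\kappa$.

Although $\Gamma$ need not commute with $U$, define $w_k,v_k$ as before, with $\varepsilon=1$. Expansion in the basis $v_0,\dots,v_s$ gives

$$w_k-cw_{k+1}=(1-c^2)\sum_{j=0}^kc^{k-j}v_j\quad(0\le k<s),\qquad w_s-c^sw_0=\sum_{j=1}^s(c^{s-j}-c^{s+j})v_j.$$

All coefficients are nonnegative. With $h_k=v_k$, both methods therefore produce $w_0,cw_1,\dots,c^sw_s,c^{2s}w_0$, and then repeat this pattern. By Bernoulli's inequality the rate is $c^{2s/N}\ge1-4s/\kappa$. Apply Lemma 1 with $A=\Gamma^{-1}$, $\beta=0$ and $K=0$. □

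Together with Theorem 1(ii), this shows that for $s+1\le\kappa^{1/3}$ the worst-case number of steps per digit has order $\kappa/s$ even for constant weights. We do not know whether the saturation at $\kappa^{2/3}$ persists in that smaller class.

Finally, suppose that the weights are eventually constant and that the memory of (S$_s$) is emptied after every $s$ steps. Each late block then minimizes the norm over $x+\operatorname{span}\{Ax,\dots,A^sx\}$, as in Craig's method [6]. The classical Chebyshev estimate bounds the rate by $T_s\big(\frac{\kappa+1}{\kappa-1}\big)^{-1/s}$, where $T_s$ is the Chebyshev polynomial. For $s=2$ this equals $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$, which is smaller than $(\kappa-1)/(\kappa+2)$ for $\kappa\ge2$. As $s\to\infty$ it tends to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Our extremal runs have eventually constant weights, so the saturation in Theorem 2 comes from discarding the hyperplanes one at a time.
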